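# The closure of the attainable set of the cubic Klein–Gordon equation with a uniform bilinear damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the defocusing cubic Klein–Gordon equation with positive mass on a compact connected 3-manifold without boundary. The control is a damping coefficient, of either sign, which depends on time only. The attainable sets are known to be meager in the energy space. We compute their closure, the control time being free, for every smooth metric and every initial state. There are only two obstructions: the solution stays in a subspace generated by the initial state, and a finite-dimensional vector of Noether momenta keeps its direction. In particular, if the manifold has no nonzero Killing field, the equation is approximately controllable from an open dense set of initial states. Without the cubic term, this fails as soon as the Laplacian has a multiple eigenvalue.

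**Contents.** 1. Introduction and main result. 2. Noether obstructions for the cubic equation. 3. Closure of the attainable set. 4. Applications. Appendix A. Some classical results.

## 1. Introduction and main result

### 1.1. Introduction

When a scalar control acts on an evolution equation through one of its coefficients, the attainable set is usually very thin. Ball, Marsden and Slemrod [BMS] showed that, for linear dynamics with a bounded control operator and $L^r$ controls, $r>1$, it is covered by countably many compact sets. The case $r=1$ is due to Boussaïd, Caponigro and Chambrion [BCC]. Chambrion and Thomann [CT] extended the obstruction to nonlinear equations, and concluded that the nonlinearity is of no help for exact control in the energy space. Their result covers the equation

$$
\partial_t^2\psi-\Delta\psi+m\psi=u(t)\,\partial_t\psi-\psi^3,\qquad (t,x)\in\mathbf R\times\mathcal M. \tag{1.1}
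$$

A meager set may have a large closure. We ask what the closure of the attainable set of (1.1) is, and whether the cubic term helps at this level.

The control in (1.1) commutes with the Laplacian and with all isometries. If the cubic term is removed, the components of $(\psi,\partial_t\psi)$ in each eigenspace are merely transformed by a $2\times2$ matrix with positive determinant. One multiple eigenvalue then rules out approximate controllability from every initial state.

Known positive results concern different situations. For a linear string, whose spectrum is simple, a uniform potential gives approximate controllability from states all of whose modes are active [BMS]. Beauchard [Be] and Beauchard and Laurent [BL] obtained local exact controllability in dimension one, in stronger norms. On tori, Pozzoli [Po] and Beauchard, Perrin and Pozzoli [BPP] proved global approximate controllability of the linear Klein–Gordon equation with $2d+1$ potentials in dimension $d$. For nonlinear Klein–Gordon equations on compact manifolds, Buffe, Duca and Parada [BDP] obtained it in small time, using several additive controls whose profiles embed the manifold. For controls depending on time and space, see Khapalov [Kh]. We know of no earlier description of the closure, for all initial states, for a nonlinear wave equation with one scalar bilinear control.

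**Assumption 1.1.**

1. $\mathcal M$ is a smooth, compact, connected Riemannian manifold of dimension 3 without boundary.
2. $m>0$.

This assumption is in force throughout. We make no genericity or non-resonance hypothesis.

### 1.2. Notations

Functions are real valued unless otherwise stated, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal M)$. Set $\mathcal X=H^1\times L^2$ and $z=(q,p)=(\psi,\partial_t\psi)$. Then (1.1) reads $z'=Az+uBz+K(z)$, with

$$
A(q,p)=(p,\Delta q-mq),\qquad B(q,p)=(0,p),\qquad K(q,p)=(0,-q^3).
$$

Since $H^1\subset L^6$, the map $K$ is Lipschitz on bounded subsets of $\mathcal X$. By [CT, Theorem 3.1], each $u\in L^1$ defines a global flow $\Phi^u(t)$. We put

$$
\mathcal A(z_0)=\{\Phi^u(t)z_0\ |\ t\ge0,\ u\in L^1([0,t])\}.
$$

We denote by $\mathcal A_\gamma(z_0)$ the subset obtained with piecewise constant controls taking only the values $\pm\gamma$.

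The letters $\lambda,a,b,c,d$ denote eigenvalues of $-\Delta$, counted without multiplicity. Let $E_\lambda$ be the eigenspace, $P_\lambda$ the orthogonal projector onto it, and $\Pi_N=\sum_{\lambda\le N}P_\lambda$. The *modes* of $(q,p)$ are $(q_\lambda,p_\lambda)=(P_\lambda q,P_\lambda p)$. The space of finite sums of eigenfunctions is $E=\bigoplus E_\lambda$.

A subspace $W=\bigoplus W_\lambda$, with $W_\lambda\subset E_\lambda$, is called **stable** if

$$
P_\lambda(fgh)\in W\quad\text{for all } f,g,h\in W \text{ and all }\lambda.
$$

For example, the elements of $E$ invariant under a group of isometries form a stable subspace, and so do those which are odd under an isometric involution. Let $\mathcal X_W$ be the closure of $W\times W$ in $\mathcal X$. For $z=(q,p)$, let $W(z)$ be the stable subspace generated by all the $q_\lambda$ and $p_\lambda$.

The space $\mathfrak g_W$ of **infinitesimal symmetries** of $W$ consists of the linear maps $\delta:W\to W$ which preserve each $W_\lambda$ and satisfy

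$$
\int_{\mathcal M} f\,\delta f=\int_{\mathcal M} f^3\,\delta f=0\qquad\text{for all } f\in W. \tag{1.2}
$$

### 1.3. Main result

We prove in Proposition 2.2 that $\mathfrak g_W$ is finite dimensional, that its elements are bounded from $H^1$ to $L^2$, and that $\mathfrak g_E$ is the space of Killing fields. We can therefore define a continuous quadratic map, the **momentum**, by

$$
J_W:\mathcal X_W\to\mathfrak g_W^*,\qquad J_W(q,p)(\delta)=\int_{\mathcal M}p\,\delta q .
$$

**Theorem 1.2.** *Let Assumption 1.1 hold and let $0<\gamma<2\sqrt m$. For every $z_0\in\mathcal X$, with $W=W(z_0)$,*

$$
\overline{\mathcal A(z_0)}=\overline{\mathcal A_\gamma(z_0)}=\big\{z\in\mathcal X_W\ \big|\ J_W(z)=\theta J_W(z_0)\ \text{for some }\theta\ge0\big\}.
$$

Thus arbitrarily small bang-bang controls give the same closure as all $L^1$ controls. For most initial states the answer involves only the isometries of $\mathcal M$.

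**Corollary 1.3.** *Under Assumption 1.1, the set $\mathcal U=\{z\ |\ W(z)=E\}$ is open and dense in $\mathcal X$. For $z_0=(\psi_0,\psi_1)\in\mathcal U$, a state $(q,p)$ belongs to $\overline{\mathcal A(z_0)}$ if and only if there is $\theta\ge0$ such that*

$$
\int_{\mathcal M}p\;\xi\cdot\nabla q=\theta\int_{\mathcal M}\psi_1\;\xi\cdot\nabla\psi_0\qquad\text{for every Killing field }\xi.
$$

*For $z_0\in\mathcal X$, the set $\mathcal A(z_0)$ is dense if and only if $z_0\in\mathcal U$ and $\mathcal M$ has no nonzero Killing field.*

In the proof, we damp the solution, act on it near zero, and amplify it again. A scattering argument turns this into a problem about Hamiltonian flows involving finitely many modes. With multiple eigenvalues and no formula for products of eigenfunctions, the rank of their Poisson brackets cannot be read off from a list of resonances. The main step (Section 3.3) shows that the high modes can be used to move the low modes in all directions, and that every missing direction comes from a symmetry.

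Several ideas are borrowed. Passing through small states by stabilization and time reversal is classical for internal control [DLZ]. The enlargement of the set of available vector fields follows Jurdjevic and Kupka [JK] and Agrachev and Sarychev [ASa]. For the use of recurrence to reverse a drift, see [Bo], and [BPR] for finite-dimensional systems with symmetry. The last step is in the spirit of Bony [By]. Stable subspaces are a cubic analogue of the Laplacian algebras studied on spheres and homogeneous spaces in [MR, LMR], although we do not use the results of these papers.

**Remark 1.4.** We obtain no bound on the control time. The setting of [CT] also allows $m=0$, $\mathcal M=\mathbf R^3$, and a damping profile depending on $x$. We do not treat these cases.

## 2. Noether obstructions for the cubic equation

### 2.1. Fibres of a stable subspace

Let $\widetilde{\mathcal M}=\mathcal M\times\{\pm1\}$. We identify $\mathcal M$ with $\mathcal M\times\{1\}$, and extend each function $f$ on $\mathcal M$ by $f(x,-1)=-f(x)$.

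For a stable $V$, let $V^\infty$ be its closure in $C^\infty$, that is, the set of smooth $f$ with $P_\lambda f\in V$ for all $\lambda$. It is invariant under $\Delta$ and under products of an odd number of factors. The *fibre* of $x\in\widetilde{\mathcal M}$ is the compact set

$$
[x]_V=\{x'\in\widetilde{\mathcal M}\ |\ f(x')=f(x)\text{ for all }f\in V\}.
$$

The elements of $V^\infty$ are constant on fibres.

**Lemma 2.1.** *Let $V$ be stable and $x\in\widetilde{\mathcal M}$.*

1. *If some $f_0\in V$ does not vanish at $x$, then $\nabla f\cdot\nabla g$ is constant on $[x]_V$ for all $f,g\in V$.*
2. *If $g\in E$ is orthogonal to $V$ and constant on $[x]_V$, then $g(x)=0$.*

*Proof.* (1) We have $6f|\nabla f|^2=\Delta(f^3)-3f^2\Delta f\in V^\infty$. Hence $|\nabla f|^2$ is constant on $[x]_V$ if $f(x)\ne0$. Apply this to $f+sf_0$, let $s\to0$, and polarize.

(2) Suppose that $g(x)>0$. By compactness, there is $\mathbf f=(f_1,\dots,f_k)\in V^k$ such that $g>0$ wherever $\mathbf f$ is close enough to $\mathbf f(x)$. For every polynomial $S$ we have $\int_{\widetilde{\mathcal M}}g\,S(\mathbf f)=0$, since the even part of $S$ contributes nothing by parity and the odd part gives an element of $V^\infty$. By the Weierstrass theorem the same holds for continuous $S$. A nonnegative bump function at $\mathbf f(x)$ gives a contradiction. The case $g(x)<0$ is identical. ∎

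### 2.2. A finiteness result

**Proposition 2.2.** *Let $W$ be stable.*

1. *$W$ is generated by $\Pi_nW$ for some $n$. The set $\mathcal U_W=\{z\ |\ W(z)=W\}$ is open in $\mathcal X_W$.*
2. *The kernel of each $\delta\in\mathfrak g_W$ is stable, and $\dim\mathfrak g_W<\infty$.*
3. *Each $\delta\in\mathfrak g_W$ satisfies $\|\delta f\|\le C\|f\|_{H^1}$ on $W$.*
4. *$\mathfrak g_E$ is the space of operators $\xi\cdot\nabla$, where $\xi$ is a Killing field.*

*Proof.* We may assume $W\not\subset E_0$. Let $r\geq1$ be the maximum over $x$ of $\dim\{\nabla f(x)\ |\ f\in W\}$. Choose a small geodesic ball $\omega\subset\mathcal M$ and $\mathbf f=(f_1,\dots,f_r)\in W^r$ such that, on $\overline\omega$, the $\nabla f_j$ are independent and $f_1\ne0$. The maximality of $r$ implies the following.

$(*)$ If the $\nabla f_j$ are independent at $x'\in\widetilde{\mathcal M}$, there is a neighbourhood of $x'$ on which every $g\in W$ is a smooth function of $\mathbf f$.

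*Proof of (1).* Let $V^n$ be generated by $\Pi_nW$, with $n$ so large that $V^n$ contains the $f_j$. Let $x\in\omega$. By Lemma 2.1(1), $(*)$ applies at every $x'\in[x]_{V^n}$, so the points of $[x]_{V^n}$ near $x'$ lie in $[x']_W$. By compactness, $[x]_{V^n}$ is a finite union of fibres of $W$. Hence $[x]_{V^n}=[x]_W$ for $n$ large, depending on $x$.

By Baire's theorem, there is an $n$ for which this equality holds on a dense subset of some ball. If $g\in W_\lambda$ is orthogonal to $V^n$, it vanishes on that ball by Lemma 2.1(2), so $g=0$ by (A.1). Thus $V^n=W$.

A point $z\in\mathcal X_W$ therefore lies in $\mathcal U_W$ exactly when finitely many iterated projected products of its modes span $\Pi_nW$. This is an open condition.

*Proof of (2).* Polarizing (1.2), we see that $\delta$ is skew-symmetric and that

$$
\delta P_\lambda(fgh)=P_\lambda\big((\delta f)gh+f(\delta g)h+fg\,\delta h\big).
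$$

So $\ker\delta$ is stable. By (1), $\delta$ is determined by its restriction to $\Pi_nW$.

*Proof of (3).* We first show that $\delta$ is a vector field on $\omega$. The maps $U_t=e^{t\delta}$ are orthogonal on each $W_\lambda$ and preserve $\int f^4$. They extend to $W^\infty$ and commute with triple products. They thus preserve all integrals $\int g_1\cdots g_{2k}=\langle g_1\cdots g_{2k-1},g_{2k}\rangle$.

Consequently, for $g_i\in W$, the maps $(g_1,\dots,g_k)$ and $(U_tg_1,\dots,U_tg_k)$ have the same moments on $\widetilde{\mathcal M}$. They have the same distribution, hence the same range. By compactness, for each $x\in\omega$ there is $x_t\in\widetilde{\mathcal M}$ with $U_tg(x)=g(x_t)$ for all $g\in W$.

Along some sequence of nonzero $t\to0$, the points $x_t$ converge to some $x'\in[x]_W$. Write $g=\Gamma(\mathbf f)$ near $x'$, using $(*)$. Along this sequence $U_tg(x)=\Gamma(U_t\mathbf f(x))$, and difference quotients give

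$$
\delta g(x)=\sum_j c_j\,\delta f_j(x),\qquad\text{where}\quad\nabla g(x')=\sum_jc_j\nabla f_j(x').
$$

By Lemma 2.1(1), we also have $\nabla g(x)=\sum c_j\nabla f_j(x)$. Let $\xi$ be the smooth vector field on $\overline\omega$ which lies in the span of the $\nabla f_j$ and satisfies $\xi\cdot\nabla f_j=\delta f_j$. Then

$$
\delta g=\xi\cdot\nabla g\quad\text{on }\omega,\qquad\text{for all }g\in W. \tag{2.1}
$$

Now let $0\neq g\in W_\lambda\otimes\mathbf C$ satisfy $\delta g=i\sigma g$, and set $k=|\sigma|/(1+\sup|\xi|)$. We must show that $k\le C\sqrt{1+\lambda}$, so we may assume $k^2\ge2\lambda+1$. By (2.1), $|\nabla g|\ge k|g|$ on $\omega$, and therefore

$$
\Delta|g|^2=2|\nabla g|^2-2\lambda|g|^2\ge k^2|g|^2\quad\text{on }\omega.
$$

Let $x_0$ and $\rho$ be the centre and radius of $\omega$, and put $\chi=\operatorname{dist}(\cdot,x_0)^2-\rho^2$. For a small $\eta>0$ independent of $k\geq1$, we have $\Delta e^{\eta k\chi}\le k^2e^{\eta k\chi}$. The maximum principle gives $|g|^2\le\|g\|_{L^\infty}^2e^{\eta k\chi}$ on $\omega$. On the ball of radius $\rho/2$ the last factor is at most $e^{-3\eta\rho^2k/4}$. Comparison with (A.1) yields $k\le C\sqrt{1+\lambda}$.

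*Proof of (4).* If $W=E$, then $r=3$ and $\omega$ can be centred at any point. By (2.1), $\delta$ is a smooth vector field on $\mathcal M$. It commutes with $\Delta$, so it is a Killing field. Conversely, Killing fields commute with $\Delta$ and are divergence free. ∎

### 2.3. Evolution of the momentum

**Proposition 2.3.** *If $W$ is stable, then $\Phi^u(t)$ preserves $\mathcal X_W$, and $J_W(\Phi^u(t)z)=e^{\int_0^tu}J_W(z)$ for $z\in\mathcal X_W$.*

*Proof.* The closed subspace $\mathcal X_W$ is preserved by $e^{tA}$, $B$ and $K$, hence by the flow. For $\delta\in\mathfrak g_W$, skew-symmetry gives

$$
\frac d{dt}\langle p,\delta\Pi_Nq\rangle=u\,\langle p,\delta\Pi_Nq\rangle-\langle q^3,\delta\Pi_Nq\rangle .
$$

By Proposition 2.2(3) and (1.2), the last term tends to $\int q^3\delta q=0$ as $N\to\infty$, boundedly on compact time intervals. Integrate and pass to the limit. ∎

## 3. Closure of the attainable set

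Fix $z_0$ and $\gamma$ as in Theorem 1.2. We write $W=W(z_0)$, $\mathfrak g=\mathfrak g_W$, $J=J_W$ and $\mathcal C=\overline{\mathcal A_\gamma(z_0)}$, and we work in $\mathcal X_W$. The set $\mathcal C$ is invariant under $\Phi^{\pm\gamma}(t)$ for $t\ge0$.

A *polynomial* means a polynomial function of finitely many modes. With $L^2$ gradients, we set

$$
X_F=(\partial_pF,-\partial_qF),\qquad\{F,G\}=\langle\partial_qF,\partial_pG\rangle-\langle\partial_pF,\partial_qG\rangle=dF\cdot X_G .
$$

### 3.1. Scattering of the solutions

Put $A_\pm=A\pm\gamma B$ and $R_\pm(t)=e^{\mp\gamma t/2}e^{tA_\pm}$. On the mode $\lambda$, the generator of $R_\pm$ is

$$
\begin{pmatrix}\mp\gamma/2&1\\-\nu_\lambda&\pm\gamma/2\end{pmatrix},\qquad\nu_\lambda=\lambda+m. \tag{3.1}
$$

So $R_\pm(t)$ acts on this mode by a matrix of $SL_2(\mathbf R)$, periodic in $t$ with frequency $(\nu_\lambda-\gamma^2/4)^{1/2}$. It preserves $\|p_\lambda\mp\frac\gamma2q_\lambda\|^2+(\nu_\lambda-\frac{\gamma^2}4)\|q_\lambda\|^2$. Both groups are therefore uniformly bounded on $\mathcal X$. By Dirichlet's approximation theorem, there are $t_n\to+\infty$ such that $R_\pm(t_n)$ and $R_\pm(-t_n)$ tend strongly to the identity.

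Let $\varepsilon_n=e^{-\gamma t_n/2}$, and define the closed set

$$
\mathcal C_0=\{y\ |\ \text{there are }y_n\to y\text{ with }\varepsilon_ny_n\in\mathcal C\}.
$$

Consider the control equal to $\gamma$ for $t<0$ and to $-\gamma$ for $t>0$. Let $R(t)=R_+(t)$ for $t\le0$ and $R(t)=R_-(t)$ for $t\ge0$. In the variable $y$ defined by $z=e^{-\gamma|t|/2}R(t)y$, equation (1.1) becomes

$$
y'=e^{-\gamma|t|}R(t)^{-1}K(R(t)y). \tag{3.2}
$$

**Proposition 3.1.** *Equation (3.2) has a flow $\Psi(t,s)$, jointly continuous on $[-\infty,+\infty]^2\times\mathcal X_W$. It preserves $J$, and preserves $\mathcal X_V$ for each stable $V\subset W$. Moreover*

$$
\Psi(+\infty,0)\,\mathcal C\subset\mathcal C_0,\qquad\Psi(0,-\infty)\,\mathcal C_0\subset\mathcal C .
$$

*Proof.* On bounded sets, the right-hand side of (3.2) and its Lipschitz constant are $O(e^{-\gamma|t|})$. The local Cauchy theory thus applies at every time in $[-\infty,+\infty]$. Solutions exist for all finite times, since (1.1) is globally well posed.

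On each half-line, $\varphi=e^{\gamma|t|/2}\psi$ solves

$$
\partial_t^2\varphi-\Delta\varphi+(m-\gamma^2/4)\varphi+e^{-\gamma|t|}\varphi^3=0.
$$

The energy of this equation does not increase with $|t|$. So $y$ is bounded and has limits at $\pm\infty$, which defines $\Psi$. The invariance properties follow from Proposition 2.3, since $R(t)$ preserves $J$.

If $z\in\mathcal C$, then $\varepsilon_nR(t_n)\Psi(t_n,0)z=\Phi^{-\gamma}(t_n)z\in\mathcal C$. This gives the first inclusion. If $\varepsilon_ny_n\in\mathcal C$ and $y_n\to y$, then

$$
\mathcal C\ni\Phi^{\gamma}(t_n)(\varepsilon_ny_n)=\Psi(0,-t_n)R(-t_n)^{-1}y_n\longrightarrow\Psi(0,-\infty)y .
$$

This gives the second one. ∎

### 3.2. Admissible vector fields

Call a vector field on $\mathcal X_W$ *admissible* if it is Lipschitz on bounded sets and its forward local flow preserves $\mathcal C_0$. We use three closure properties.

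- Admissible fields form a convex cone, by Proposition A.2 applied to a composition of flows.
- This cone is invariant under conjugation by bounded linear automorphisms mapping $\mathcal C_0$ onto itself.
- It is closed under pointwise limits of sequences which are uniformly Lipschitz on bounded sets, by Gronwall's lemma.

**Lemma 3.2.** *The set $\mathcal C_0$ is invariant under positive dilations, and under the action of $SL_2(\mathbf R)$ on any single mode.*

*Proof.* If $y_n\to y$, then $\varepsilon_n^{-1}\Phi^{\pm\gamma}(t)(\varepsilon_ny_n)\to e^{tA_\pm}y$. So $e^{tA_\pm}$ preserves $\mathcal C_0$ for $t\ge0$. The same holds for negative times, because $e^{(t_n-t)A_\pm}e^{t_nA_\mp}\to e^{-tA_\pm}$ strongly.

The products $(e^{sA_+/k}e^{tA_-/k})^k$ are bounded uniformly in $k$, and they converge on each mode by the Lie product formula. Taking $s=\pm t$, we see that the groups $e^{tA}$ and $e^{tB}$ preserve $\mathcal C_0$.

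Hence the fields $\pm e^{-tA}Be^{tA}$ are admissible. In the coordinates $(\sqrt{\nu_\lambda}\,q_\lambda,p_\lambda)$,

$$
e^{-tA}Be^{tA}=\frac12I-\frac12\begin{pmatrix}\cos2t\sqrt{\nu_\lambda}&\sin2t\sqrt{\nu_\lambda}\\ \sin2t\sqrt{\nu_\lambda}&-\cos2t\sqrt{\nu_\lambda}\end{pmatrix}.
$$

Take long-time averages against $1$, $\cos2t\sqrt{\nu_\lambda}$ and $\sin2t\sqrt{\nu_\lambda}$. They converge strongly. Since the $\sqrt{\nu_\lambda}$ are positive and distinct, we obtain the identity and the symmetric traceless matrices acting on the mode $\lambda$ alone, with both signs. The exponentials of these matrices generate $SL_2(\mathbf R)$. ∎

We turn to the nonlinear term. Denoting the first component by $[\,\cdot\,]_1$, set

$$
H(y)=\frac14\int_{\mathbf R}e^{-\gamma|t|}\int_{\mathcal M}[R(t)y]_1^4\,dt .
$$

For a finitely supported family $\zeta$ of vectors $\zeta_\lambda=(\alpha_\lambda,\beta_\lambda)\in\mathbf R^2$, define

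$$
F_\zeta(q,p)=H\Big(\sum\alpha_\lambda q_\lambda,\sum\beta_\lambda q_\lambda\Big)+\sum_{\zeta_\lambda\ne0}\big(\|q_\lambda\|^2+\|p_\lambda\|^2\big).
$$

This is a proper function of the modes on which it depends, so its Hamiltonian flow is complete.

Let $\mathcal F_n$ consist of the functions $\|q_\lambda\|^2$, $\|p_\lambda\|^2$ and $\langle q_\lambda,p_\lambda\rangle$ for $\lambda\le n$, together with the $F_\zeta$ for $\zeta$ supported in $\{\lambda\le n\}$. Let $\mathfrak L_n$ be the Lie algebra generated by $\mathcal F_n$ under Poisson brackets, and let $\mathfrak L=\bigcup\mathfrak L_n$.

**Proposition 3.3.** *For $F\in\mathcal F_n$, the field $X_F$ is admissible. For all eigenvalues $a,b,c,d$, the algebra $\mathfrak L$ contains $\int q_aq_bq_cq_d$ and $\int q_aq_bq_cp_d$.*

*Proof.* The quadratic functions are covered by Lemma 3.2. The scattering map $\Psi(+\infty,-\infty)$ preserves the cone $\mathcal C_0$, and (3.2) gives

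$$
\varepsilon^{-1}\Psi(+\infty,-\infty)(\varepsilon y)=y+\varepsilon^2X_H(y)+O(\varepsilon^4).
$$

So $X_H$ is admissible by Proposition A.2.

When $\zeta_\lambda\ne0$, choose $\zeta'_\lambda$ with $\det(\zeta_\lambda,\zeta'_\lambda)=1$. Let $G_s$ act on these modes by the matrices with columns $s\zeta_\lambda$ and $s^{-1}\zeta'_\lambda$, and by the identity on the other modes. The field

$$
s^{-4}G_s^{-1}X_H\circ G_s=(s^{-1}G_s^{-1})\,X_H\circ(s^{-1}G_s)
$$

is admissible and has Hamiltonian $H\circ(s^{-1}G_s)$. Both operators in parentheses converge in norm as $s\to\infty$, and the limiting Hamiltonian is the first term of $F_\zeta$. Hence $X_{F_\zeta}$ is admissible.

This first term belongs to $\mathfrak L$ and equals

$$
\frac14\sum_{a,b,c,d}\kappa_{abcd}(\zeta_a,\zeta_b,\zeta_c,\zeta_d)\int q_aq_bq_cq_d .
$$

Here, for four eigenvalues $\lambda_i$ and four vectors $w_i=(\alpha_i,\beta_i)$,

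$$
\kappa(w_1,\dots,w_4)=\int_{\mathbf R}e^{-\gamma|t|}\prod_{i=1}^4[R^{\lambda_i}(t)w_i]_1\,dt,
$$

where $R^\lambda(t)$ is the matrix of $R(t)$ on the mode $\lambda$. The bracket with $\langle q_\lambda,p_\lambda\rangle$ multiplies each term of the sum by its degree in $q_\lambda$. So each multihomogeneous component lies in $\mathfrak L$, and we need only show that its coefficient is nonzero for some $\zeta$. The multilinear form $\kappa$ is symmetric in the arguments which share an eigenvalue. By polarization, it suffices to prove that $\kappa\neq0$.

Let $\kappa^+$ be the integral over $t>0$. Time reversal in (3.1) gives $\kappa(\alpha,\beta)=\kappa^+(\alpha,\beta)+\kappa^+(\alpha,-\beta)$. Differentiating $\kappa^+$ along $R_-$ gives

$$
\sum_i(\beta_i\partial_{\alpha_i}-\nu_{\lambda_i}\alpha_i\partial_{\beta_i})\kappa^++\gamma\Big(1-\sum_i\beta_i\partial_{\beta_i}\Big)\kappa^+=-\alpha_1\alpha_2\alpha_3\alpha_4 . \tag{3.3}
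$$

Suppose that $\kappa=0$, so that $\kappa^+$ is odd in $\beta$. The odd part of (3.3) shows that $\kappa^+$ has degree one in $\beta$, say $\kappa^+=\sum_ik_i\beta_i\prod_{j\ne i}\alpha_j$. The terms of degree two in $\beta$ then give $k_i+k_j=0$ for all $i\ne j$. Thus $\kappa^+=0$, which contradicts (3.3).

Finally, a bracket with $\|p_d\|^2$ gives $\int q_aq_bq_cp_d$. ∎

Let $\mathcal O_n(y)$ be the orbit of $y$ under the flows of $\mathcal F_n$, in both time directions, and let $\mathcal O(y)=\bigcup_n\mathcal O_n(y)$. These flows move only the modes $\lambda\le n$. By Proposition A.3, $\mathcal O_n(y)$ is a connected analytic manifold whose tangent spaces are given by the $X_F$, $F\in\mathfrak L_n$.

The fields of the generators, hence all the $X_F$ with $F\in\mathfrak L$, are tangent to $\mathcal X_V$ for every stable $V\subset W$. Moreover, the generators are invariant under $e^{t\delta}$ for $\delta\in\mathfrak g$. The flows therefore preserve $\mathcal U_W$ and $J$.

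### 3.3. A rank result

Until the proof of Theorem 1.2, we assume $W\not\subset E_0$.

For $\lambda\le N$, let $\mathcal T_\lambda^N$ be the space of $W_\lambda$-valued polynomials $\tau$ which depend only on the $q_a$ with $a>N$, and for which $\langle\tau,p_\lambda\rangle\in\mathfrak L$. Brackets with $\|q_\lambda\|^2$ and $\|p_\lambda\|^2$ show that the last condition is equivalent to $\langle\tau,q_\lambda\rangle\in\mathfrak L$. These spaces decrease with $N$. By Proposition 3.3,

$$
P_\lambda(q_aq_bq_c)\in\mathcal T_\lambda^N\qquad\text{if }a,b,c>N. \tag{3.4}
$$

The bracket of a function of $q$ with $\langle\tau,p_\lambda\rangle$ is its derivative with respect to $q_\lambda$ in the direction $\tau$. We can thus replace factors $q_\lambda$, $\lambda\le N$, one after another by elements of $\mathcal T_\lambda^N$. For $\tau,\tau'\in\mathcal T^N_\lambda$ and $\tau_i\in\mathcal T_{\lambda_i}^N$, this gives

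$$
\langle\tau,\tau'\rangle\in\mathfrak L,\qquad P_\lambda(\tau_1\tau_2\tau_3)\in\mathcal T_\lambda^N,\qquad\int\tau_1\tau_2\tau_3\tau_4\in\mathfrak L. \tag{3.5}
$$

Write $\mathcal T_\lambda^N(y)=\{\tau(y)\ |\ \tau\in\mathcal T_\lambda^N\}$. We call $y$ **$N$-rich** if $\mathcal T_\lambda^N(y)=W_\lambda$ for all $\lambda\le N$.

**Proposition 3.4.** *The orbit $\mathcal O$ of any point of $\mathcal U_W$ contains $N$-rich points for every $N$.*

*Proof.* Say that a property holds *generically* if it holds on $\mathcal O\cap\{S\ne0\}$, for some polynomial $S$ which is not identically zero on $\mathcal O$. For any $y\in\mathcal O$ and all large $n$, analyticity shows that $\{S\neq0\}$ is open and dense in $\mathcal O_n(y)$. So generic properties hold on dense subsets of $\mathcal O$, and finitely many of them hold together generically. Note also that if a polynomial vanishes on $\mathcal O$, so do its brackets with $\mathfrak L$.

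*Step 1: the spaces $\mathcal T_\lambda^N(y)$ are eventually independent of $N$ and of the generic point $y$.* Fix $\lambda$. The number $\max_{y\in\mathcal O}\dim\mathcal T_\lambda^N(y)$ is attained generically and does not increase with $N$. It equals a constant $r$ for $N\ge N_\lambda$.

Let $N\ge N_\lambda$, and let $y,y'\in\mathcal O$ both attain this maximum. Write $y'=\Theta y$, where $\Theta$ is a composition of flows of $\mathcal F_n$ and $n\ge N$. Choose $y_k\to y$ in $\mathcal O$ with $\dim\mathcal T_\lambda^n(y_k)=r$. As $\Theta$ does not move the modes above $n$,

$$
\mathcal T_\lambda^N(y_k)=\mathcal T_\lambda^n(y_k)=\mathcal T_\lambda^n(\Theta y_k)=\mathcal T_\lambda^N(\Theta y_k).
$$

The space $\mathcal T_\lambda^N(\cdot)$ is continuous on $\mathcal O$ at points of maximal dimension. Hence $\mathcal T_\lambda^N(y)=\mathcal T_\lambda^N(y')$.

Call this space $V_\lambda$. By monotonicity it does not depend on $N\ge N_\lambda$. For such $N$, we have $\mathcal T_\lambda^N(y)=V_\lambda$ generically, and $\mathcal T_\lambda^N(y)\subset V_\lambda$ on all of $\mathcal O$ by density. Evaluating (3.5) at a generic point, with $N$ large, shows that $V=\bigoplus V_\lambda$ is stable.

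*Step 2: infinitely many $q_b$ are not identically zero on $\mathcal O$.* Since $W\not\subset E_0$, there is one with $b>0$; use the flow of $\|p_b\|^2$ if necessary. Given any such $b$, we compute

$$
\int|\nabla(q_b^3)|^2=\frac95\int\nabla(q_b^5)\cdot\nabla q_b=\frac{9b}5\int q_b^6 .
$$

So $P_c(q_b^3)\not\equiv0$ on $\mathcal O$ for some $c\ge9b/5$. Taking brackets with $\int q_b^3p_c$ shows that $q_c\not\equiv0$ on $\mathcal O$, and we iterate.

*Step 3: $V=W$.* Fix $\lambda$, put $N=N_\lambda$, and let $a,b,c>N$. Let $h\in W_\lambda$ be orthogonal to $V_\lambda$. By (3.4), the polynomial $\int hq_aq_bq_c$ vanishes on $\mathcal O$.

Now $\int fq_aq_bp_c\in\mathfrak L$ when $f=q_\lambda$. A bracket with $\langle\tau,p_\lambda\rangle$ gives the same for $f=\tau\in\mathcal T_\lambda^n$, if $n\ge\max(a,b,c)$. Taking the bracket of these functions with $\int hq_aq_bq_c$, we find that on $\mathcal O$

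$$
\big\langle P_c(hq_aq_b),P_c(fq_aq_b)\big\rangle=0. \tag{3.6}
$$

Generically the values of $\tau$ fill $V_\lambda$. By density and linearity, (3.6) holds at every point of $\mathcal O$, for all $f\in\mathbf Rq_\lambda+V_\lambda$ and all $h$ as above.

At a given point we may therefore take both $f$ and $h$ equal to $q_\lambda^\perp$, the component of $q_\lambda$ orthogonal to $V_\lambda$. We obtain

$$
q_\lambda^\perp q_aq_b\in\Pi_NE\qquad\text{on }\mathcal O,\text{ for all }a,b>N. \tag{3.7}
$$

Suppose that $q_\lambda^\perp\not\equiv0$ on $\mathcal O$. By Step 2, there is a point where $q_\lambda^\perp\ne0$ and where $q_b\ne0$ for more than $\dim\Pi_NE$ values $b>N$. Let $a$ be one of these values. By (A.1), $q_\lambda^\perp q_a$ is nonzero on a dense subset of $\mathcal M$. The corresponding functions $q_\lambda^\perp q_aq_b$ are then linearly independent, contradicting (3.7).

So $q_\lambda\in V_\lambda$ on $\mathcal O$, and the flow of $\|p_\lambda\|^2$ shows that $p_\lambda\in V_\lambda$ too. Since $V$ is stable and $\mathcal O\subset\mathcal U_W$, we get $V=W$. By Step 1, for each $N$ a generic point is $N$-rich. ∎

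**Proposition 3.5.** *For $y\in\mathcal U_W$, the space $\{X_F(y)\ |\ F\in\mathfrak L\}$ is dense in $\ker dJ(y)$.*

*Proof.* This space lies in $\ker dJ(y)$, because the flows preserve $J$. Let $\ell$ be a continuous linear form on $\mathcal X_W$ which vanishes on it. On $W\times W$ we can write

$$
\ell(q',p')=\langle v^1,p'\rangle-\langle v^2,q'\rangle
$$

for a formal series $v=(v^1,v^2)\in\prod_\lambda(W_\lambda\times W_\lambda)$. Then

$$
dF(y)\cdot v=0\qquad\text{for all }F\in\mathfrak L. \tag{3.8}
$$

It suffices to show that $v=\delta y$, mode by mode, for some $\delta\in\mathfrak g$. Indeed, $\ell$ is then the differential at $y$ of $J(\cdot)(\delta)$.

Let $\mathfrak g_N$ be the space of linear maps of $\Pi_NW$ which preserve each $W_\lambda$, $\lambda\le N$, and satisfy (1.2) on $\Pi_NW$.

Assume first that $y$ is $N$-rich. For $\tau,\tau'\in\mathcal T^N_\lambda$, (3.5) and (3.8) give

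$$
\langle d\tau(y)v,\tau'(y)\rangle+\langle\tau(y),d\tau'(y)v\rangle=0 .
$$

Hence $\delta(\tau(y)):=d\tau(y)v$ is a well-defined skew-symmetric map of each $W_\lambda$, $\lambda\le N$. The choice $F=\int\tau_1\tau_2\tau_3\tau_4$ shows that $\delta\in\mathfrak g_N$. The choices $F=\langle\tau,q_\lambda\rangle$ and $F=\langle\tau,p_\lambda\rangle$ give $v^1_\lambda=\delta q_\lambda$ and $v^2_\lambda=\delta p_\lambda$. Thus

$$
\Pi_Nv\in\mathfrak g_N\,\Pi_Ny. \tag{3.9}
$$

Now let $y\in\mathcal U_W$ be arbitrary. By Proposition 2.2(2), the map $\delta\mapsto\delta\Pi_ny$ is injective on $\mathfrak g$ for all large $n$. Fix such an $n$. The images of the restriction maps $\mathfrak g_N\to\mathfrak g_n$ decrease with $N$, so they stabilize. The stabilized image at level $n+1$ maps onto the one at level $n$, and likewise at each higher level. We can therefore fix $N\geq n$ such that $\mathfrak g_N$ and $\mathfrak g$ have the same restrictions to $\Pi_nW$.

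By Proposition 3.4, some composition of flows sends $y$ to an $N$-rich point. Let $\Theta_s$ be this composition with all times multiplied by $s$. By analyticity, $\Theta_sy$ is $N$-rich for all small $s\ne0$.

Condition (3.8) says that $v$ is symplectically orthogonal to every $\mathcal O_k(y)$. For large $k$, the symplectic map $\Theta_s$ preserves $\mathcal O_k(y)$. So $v_s=d\Theta_s(y)v$ satisfies (3.8) at $\Theta_sy$. By (3.9) and the choice of $N$, we have $\Pi_nv_s=\delta_s\Pi_n\Theta_sy$ with $\delta_s\in\mathfrak g$.

By injectivity, $\delta_s$ stays bounded as $s\to0$. In the limit, $\Pi_nv=\delta\Pi_ny$ for a unique $\delta\in\mathfrak g$. Uniqueness shows that $\delta$ does not depend on $n$. ∎

### 3.4. Proof of the main result

We first reverse the flows. Poincaré recurrence alone is not enough, since it says nothing about a given orbit of measure zero. Rich points remove this difficulty.

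**Lemma 3.6.** *If $y\in\mathcal C_0\cap\mathcal U_W$, then $\mathcal O(y)\subset\mathcal C_0$.*

*Proof.* In view of Lemma 3.2 and Proposition 3.3, it suffices to prove that $\varphi_{-t}(y)\in\mathcal C_0$ for $t>0$, where $\varphi$ is the flow of some $F_\zeta$. This flow moves only the component in the finite-dimensional space $Z=\bigoplus_{\zeta_\lambda\ne0}(W_\lambda\times W_\lambda)$. It preserves the volume and a proper function on $Z$. By Poincaré's theorem, forward recurrent points are dense in $Z$.

Take $N$ above the support of $\zeta$. At an $N$-rich point, the fields of finitely many functions $\langle\tau,p_\lambda\rangle$ and $\langle\tau,q_\lambda\rangle$ project onto a spanning set of $Z$. So, for large $n$, the projection $\mathcal O_n(y)\to Z$ is a submersion at one point, and hence on an open dense set by analyticity.

By Proposition A.3, $y$ is in the closure of the interior of $\mathcal C_0\cap\mathcal O_n(y)$ in $\mathcal O_n(y)$. Thus $y$ is a limit of points $y_k\in\mathcal C_0$ with recurrent projection. For each $k$, there are $s_j\to+\infty$ with $\varphi_{s_j}(y_k)\to y_k$. Then $\varphi_{-t}(y_k)=\lim_j\varphi_{s_j-t}(y_k)\in\mathcal C_0$, and we let $k\to\infty$. ∎

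**Lemma 3.7.** *For $\mu\in\mathfrak g^*$, the set $\Sigma_\mu=\mathcal U_W\cap J^{-1}(\mu)$ is a connected smooth submanifold of $\mathcal X_W$, with tangent spaces $\ker dJ(y)$. It is dense in $J^{-1}(\mu)$, and $\bigcup_{s>0}s\Sigma_\mu$ is dense in $J^{-1}([0,\infty)\mu)$.*

*Proof.* If $J(\cdot)(\delta)$ has a critical point $y\in\mathcal U_W$, then $\delta$ annihilates the modes of $y$, so $\delta=0$ by Proposition 2.2(2). Thus $J$ is a submersion on the open set $\mathcal U_W$.

Call a point *finite* if it has finitely many nonzero modes. We claim that, for all $N$ and $\mu$,

$$
\Sigma_\mu\text{ contains a finite point }y^*\text{ with }\Pi_Ny^*=0. \tag{3.10}
$$

We may assume that $\Pi_NW$ generates $W$. Take an $N$-rich point $(q,p)$ and finitely many $\tau\in\mathcal T^N_\lambda$, $\lambda\le N$, whose values there span $\Pi_NW$. Let $q^*$ be the sum of the $q_a$ on which they depend, and let $V=W(q^*,0)$. The field of $\langle\tau,p_\lambda\rangle$ is tangent to $\mathcal X_V$ at $(q^*,0)$. So $\tau(q^*,0)\in V$, and $V=W$.

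In particular, the $W_\lambda$ above any threshold generate $W$, so no nonzero $\delta\in\mathfrak g$ vanishes on all of them. The values of $J$ on single modes above any threshold therefore span $\mathfrak g^*$. Choose successively points $(q^i,p^i)$, carried by distinct single modes above those of $q^*$, whose momenta form a basis. Since $J$ is additive over modes, $y^*=(q^*+\sum q^i,\sum s_ip^i)$ satisfies (3.10) for suitable $s_i\in\mathbf R$.

Next, finite points are dense in $J^{-1}(\mu)$. Indeed, if $J(y)=\mu$, the small error $\mu-J(\Pi_Ny)$ lies in the span of the vectors $J(q_\lambda,p_\lambda)$. A fixed finite number of them form a basis of this span. The error is corrected by multiplying the corresponding $p_\lambda$ by factors close to $1$.

Let $y$ be finite, let $y^*$ be as in (3.10) with modes above those of $y$, and let $s\ne0$. Then $y+sy^*\in\mathcal U_W$, and $J(y+sy^*)=J(y)+s^2J(y^*)$. The choice $(J(y),J(y^*))=(\mu,0)$ proves the first density statement. The choice $(0,\mu)$, together with homogeneity, proves the second.

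Finally, each component of $\Sigma_\mu$ contains a finite point. Two finite points $y$ of $\Sigma_\mu$ are joined to a common $y^*\in\Sigma_\mu$, with higher modes, by the paths $y\cos s+y^*\sin s$, $0\le s\le\pi/2$. These paths lie in $\Sigma_\mu$. ∎

*Proof of Theorem 1.2.* Let $\mu=J(z_0)$, and let $\mathcal S=J^{-1}([0,\infty)\mu)$, a closed subset of $\mathcal X_W$. By Proposition 2.3, $\mathcal C\subset\overline{\mathcal A(z_0)}\subset\mathcal S$. The map $\Psi(0,-\infty)$ sends $\mathcal S$ onto itself and $\mathcal C_0$ into $\mathcal C$. So it is enough to prove that $\mathcal S\subset\mathcal C_0$.

By Proposition 3.1, $\Psi(+\infty,0)z_0$ belongs to $\mathcal C_0\cap\mathcal U_W$ and has momentum $\mu$. If $W=\{0\}$ there is nothing to prove. If $W=E_0$, Lemma 3.2 gives $\mathcal C_0=\mathcal X_W$.

In the remaining cases, $\mathcal Z=\mathcal C_0\cap\Sigma_\mu$ is nonempty and closed in $\Sigma_\mu$. We show that it is also open. By Lemma 3.6 and Proposition 3.5, at each point of $\mathcal Z$ the velocities of smooth curves contained in $\mathcal Z$ are dense in the tangent space of $\Sigma_\mu$.

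Use a chart to identify a neighbourhood of a point of $\mathcal Z$ with the ball $\{|w|<4\}$ of a Hilbert space, this point being $0$. Let $|w_0|<1$. Apply Proposition A.4 to $|\cdot-w_0|$ on the complete space $\mathcal Z'=\mathcal Z\cap\{|w|\le3\}$. We get $w\in\mathcal Z'$ with $|w-w_0|<1$, hence $|w|<2$, such that

$$
|w'-w_0|\ge|w-w_0|-\tfrac12|w'-w|\qquad\text{for all }w'\in\mathcal Z'.
$$

If $w\ne w_0$, a curve in $\mathcal Z$ leaving $w$ with velocity close to $(w_0-w)/|w_0-w|$ violates this inequality. So $w_0\in\mathcal Z$, and $\mathcal Z$ is open.

By connectedness, $\Sigma_\mu\subset\mathcal C_0$. As $\mathcal C_0$ is a closed cone, Lemma 3.7 gives $\mathcal S\subset\mathcal C_0$. ∎

## 4. Applications

### 4.1. Initial states without symmetry

The condition $W(z)=E$ can be checked without knowing the eigenfunctions.

**Proposition 4.1.** *Let $z=(q,p)$ be smooth. Assume that $|q|$ reaches its maximum at a single point $x_0$, and that the vectors $\nabla\Delta^kq(x_0)$ and $\nabla\Delta^kp(x_0)$, $k\ge0$, span $T_{x_0}\mathcal M$. Then $W(z)=E$.*

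*Proof.* Let $V=W(z)$. The functions $\Delta^kq$ and $\Delta^kp$ lie in $V^\infty$, and three of them are coordinates on a neighbourhood $\omega$ of $x_0$. On $\widetilde{\mathcal M}$, the function $q$ takes the value $q(x_0)$ only at $x_0$. So, for $x$ near $x_0$, we have $[x]_V\subset\omega$, and therefore $[x]_V=\{x\}$. By Lemma 2.1(2), an eigenfunction orthogonal to $V$ vanishes near $x_0$. It is then zero by (A.1). ∎

*Proof of Corollary 1.3.* Take a smooth $q>0$ with a unique and nondegenerate maximum at $x_0$. The vector $\nabla\Delta^kq(x_0)$ depends only on the $(2k+1)$-jet of $q$, and surjectively on its top-order part. Small changes of the Taylor terms of degrees $3,5,7$ make these vectors independent for $k=1,2,3$. So $\mathcal U\ne\emptyset$ by Proposition 4.1.

Lemma 3.7, applied with $W=E$, now shows that $\mathcal U$ is dense. It is open by Proposition 2.2(1). The description of the closure follows from Theorem 1.2 and Proposition 2.2(4). If there is a nonzero Killing field, $J_E$ takes two opposite nonzero values, so the closure is never all of $\mathcal X$. ∎

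### 4.2. The flat torus and hyperbolic manifolds

On $\mathbf R^3/2\pi\mathbf Z^3$ the Killing fields are the constant fields. Consider

$$
\psi_0=1+\cos x_1+\cos x_2+\cos x_3,\qquad\psi_1=\sin x_1+\sin2x_2+\sin3x_3 .
$$

Proposition 4.1 applies at $x_0=0$, and $\int\psi_1\nabla\psi_0=(-4\pi^3,0,0)$. Hence, for every $m>0$,

$$
\overline{\mathcal A(\psi_0,\psi_1)}=\Big\{(q,p)\in\mathcal X\ \Big|\ \int p\,\partial_1q\le0,\ \ \int p\,\partial_2q=\int p\,\partial_3q=0\Big\}.
$$

Without the cubic term, all trajectories from this state remain in one finite-dimensional space.

A compact hyperbolic 3-manifold has no nonzero Killing field, by Bochner's theorem. On it, $\mathcal A(z_0)$ is dense for every $z_0\in\mathcal U$, although it is meager by [CT]. If the manifold has an isometry of order at least three, some eigenvalue is multiple, since otherwise every isometry would act by $\pm1$ on each eigenfunction. The linear equation is then approximately controllable from no initial state.

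## Appendix A. Some classical results

**Proposition A.1** (Donnelly–Fefferman [DF]). *For each nonempty open set $\omega\subset\mathcal M$, there is $C>0$ such that, for all $\lambda$ and all $g\in E_\lambda\otimes\mathbf C$,*

$$
\|g\|_{L^\infty(\mathcal M)}\le Ce^{C\sqrt\lambda}\|g\|_{L^\infty(\omega)}. \tag{A.1}
$$

**Proposition A.2** (Brezis [Br]). *Let $Y$ be a locally Lipschitz vector field on a Banach space, and let $D$ be a closed subset. The forward local flow of $Y$ preserves $D$ if and only if $\operatorname{dist}(y+hY(y),D)=o(h)$ as $h\downarrow0$, for every $y\in D$.*

**Proposition A.3** (Nagano–Sussmann and Krener; see [AS, Chapters 5 and 8]). *Consider a family of complete analytic vector fields on $\mathbf R^k$. Each orbit is a connected immersed analytic submanifold, whose tangent spaces are the values of the Lie algebra generated by the family. In the topology of the orbit, each point lies in the closure of the interior of the set reached from it by forward flows.*

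**Proposition A.4** (Ekeland [Ek]). *Let $f\ge0$ be continuous on a complete metric space, and let $w_1$ be a point of this space. There is a point $w$ such that $f(w)\le f(w_1)$ and $f(w')\ge f(w)-\frac12\operatorname{dist}(w,w')$ for all $w'$.*
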